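# On Adaptive Federated Learning When Only the Re-sampled Clients Are Online

Claude

*Autonomous unpublished manuscript*

## Abstract

The AFGA method of Wang & Chen (2024) re-samples $M$ of $N$ clients in each of $\mathcal I$ local steps and converges at rate $\mathcal O(1/\sqrt{R\mathcal IM})$ in $R$ rounds. Its guarantee requires all $N$ clients to gossip at every step over a dense network, and its leading term grows with the data heterogeneity. We prove a stronger guarantee when idle clients are offline. The main tool is *branching gossip*, a linear rule that copies information between online clients and conserves it only in expectation. Our method needs no gradient bound. Its leading term is $\sqrt{L\Delta\sigma^2/(R\mathcal IM)}$, free of heterogeneity, on every connected network. On the networks covered by the AFGA theorem, we determine the round complexity up to two explicit additive terms, with a lower bound for all randomized algorithms. In particular, for large $\mathcal I$, the rate of centralized minibatch SGD is attainable, apart from a start-up term, if and only if $\mathcal IM^2\gtrsim N\log\mathcal I$.

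## 1 Introduction

Under partial participation, a federated server hears from only $M$ clients per round. Local steps reduce the gradient noise of these clients, but they do not make the sample more representative. AFGA addresses this by drawing a new set of clients at every local step and mixing their models through a gossip matrix $W$.

Let $\sigma^2$ be the gradient variance, $\sigma_g^2$ the heterogeneity, $\Delta$ the initial gap, and $\rho$ the contraction factor of $W$. If stochastic gradients are bounded by $G$ and $\rho\le M/(M+N)$, Theorem 4.6 of Wang & Chen (2024) bounds the average squared gradient norm by

$$
\mathcal O\Big(\frac{\Delta+L(\sigma^2+\sigma_g^2)}{\sqrt{R\mathcal IM}}\Big)+\mathcal O\Big(\frac{G^2+L^2(1+\rho^2)\sigma_g^2+\rho^2\sigma^2/\mathcal I}{R}\Big)+\widetilde{\mathcal O}(R^{-3/2}), \tag{1}
$$

where the last term hides the problem parameters, including $N$.

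This result relies on the $N-M$ idle clients, which relay models at every step. Wang and Chen also test a variant that restricts gossip to selected clients, and they leave its theory open. The difficulty is that a client may go offline long before the next upload. Its gradient can then reach the server only through chance overlaps between the sampled sets.

We determine what is achievable when a link works only if both endpoints are currently sampled. Our contributions are the following.

- We introduce branching gossip, which carries a gradient average through these overlaps using one vector and one scalar per message.
- We improve (1) although idle clients are offline (Theorem 4.5 and Corollary 4.6). The bound $G$ disappears, and $\sigma_g$ moves from the leading term to an exponentially decaying one.
- We obtain the same leading term for every $\rho<1$ (Theorem 5.1).
- We prove a lower bound for all randomized algorithms on every graph (Theorem 5.2). It shows that the delay in our upper bound, including its logarithm, is necessary.

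## 2 Related Work

**Federated learning.** Adaptive server updates are studied by Reddi et al. (2021), and control variates for heterogeneous data by Karimireddy et al. (2020). Without a heterogeneity bound, SCAFFOLD-M (Cheng et al., 2024) attains

$$
\sqrt{\frac{L\Delta\sigma^2}{R\mathcal IM}}+\frac{L\Delta}{R}\Big(1+\frac{N^{2/3}}M\Big). \tag{2}
$$

It starts with a pass over all clients and keeps each sampled client online for a whole round.

**Semi-decentralized learning.** PISCO (Wang & Chi, 2023) and SD-GT (Chen et al., 2024) remove heterogeneity through gradient tracking. Rodio et al. (2025) analyze sampled uploads for general mixing matrices. In these methods all devices compute and gossip. Teleportation (Takezawa & Stich, 2025) gossips within an active subset, but each active subset hands its models directly to the next. No such handover is available here.

**Techniques.** Our gradient differences follow SPIDER (Fang et al., 2018), arranged on a binary tree as in Asi et al. (2021) and Arora et al. (2023). Division by a gossiped weight comes from push-sum (Kempe et al., 2003). Gossip that preserves the sum only in expectation appears in Aysal et al. (2009), and our sum-preserving subroutine is randomized gossip in the sense of Boyd et al. (2006).

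Our hard function adapts the dense weak hiding construction of Peng et al. (2026), which builds on Carmon et al. (2020). We add a cutoff in the style of Arjevani et al. (2023). Describing the flow of information by a directed graph follows Woodworth et al. (2018). The new ingredients are the branching estimator and the matching bound on how quickly samples can be gathered through random overlaps.

## 3 Proposed Method

### 3.1 Preliminaries

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, starting from $x_0$ with $f(x_0)-\inf f\le\Delta$. Clients are the vertices of an undirected graph. We assume $2\le M\le N$, since no link is ever usable when $M=1$.

**Protocol.** A round consists of three parts.

1. The server broadcasts a message. As in AFGA, it is available to every client. A client reads it when online.
2. There are $\mathcal I$ local steps. In step $t$, an independent uniform set $S_t$ of $M$ clients is online. Each may compute two stochastic gradients and then exchange a message with each *online* neighbor. All other clients do nothing.
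3. The clients online in the last step upload to the server.

The algorithm has no control over the sets $S_t$. AFGA computes one gradient per activation, and Remark 4.8 accounts for our second one.

**Notation.** Put $p=M/N$ and $q=M(M-1)/(N(N-1))\ge p^2/2$. Define

$$
\tau=\frac{N}{M^2\mathcal I},\qquad \ell_a(b)=a\log\Big(1+\frac ba\Big),\qquad \kappa(b)=\frac b{M\mathcal I}+\tau\log\Big(1+\frac b{M\tau}\Big).
$$

We will see that gathering $b$ samples at the server takes about $1+\kappa(b)$ rounds. For a target accuracy $\epsilon$, let

$$
K=\lceil L\Delta/\epsilon^2\rceil,\quad Q=\max\{1,\sigma^2/\epsilon^2\},\quad \zeta=\max\{1,\sigma_g^2/\epsilon^2\},\quad n=\min\{N,\zeta\}.
$$

For an array $y=(y_i)_{i\le N}$, write $\bar y$ for its mean, $y_i^\perp=y_i-\bar y$, and $\|y\|_N^2=\frac1N\sum_i\|y_i\|^2$. The constants $c,C$ and those hidden by $\lesssim$ depend at most on the optimizer parameters $\beta_1,\mu$ below.

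### 3.2 AFBG: Adaptive Federated Learning with Branching Gossip

The method repeatedly solves an estimation problem. Client $i$ has a vector $u_i$. When online, it can draw an independent unbiased sample $\hat u_{t,i}$ of variance at most $\varsigma^2$. The server wants $\bar u$. We write $V=\|u^\perp\|_N^2$.

Both of our estimators use the matrix

$$
(\widehat W_t)_{ij}=W_{ij}\,\frac{\mathbf 1\{i,j\in S_t\}}{\mathbb P(i,j\in S_t)}.
$$

It has mean $W$ and involves online clients only.

**Branching gossip.** The procedure $\mathrm{Branch}(b)$ aims at an effective sample size $b\ge1$. Let $B=b/M$. If $B\le\max\{1,\tau\}$, the server averages the uploaders' own samples over $\lceil B\rceil$ rounds. Otherwise set

$$
\chi=\max\Big\{1+\frac N{M^2},\sqrt B\Big\},\quad \gamma=\frac1{24\chi},\quad s=\lceil\max\{B,\chi\}\rceil,\quad \nu=\lceil\tau\rceil,\quad \theta=\Big\lceil\frac4\gamma\log\Big(1+\frac B\nu\Big)\Big\rceil.
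$$

Starting from $y_0=0$, the clients run

$$
y_t=(1-\gamma)y_{t-1}+\widehat W_t(\gamma y_{t-1}+z_t),\qquad z_{t,i}=\frac{(\hat u_{t,i},1)}s\,\mathbf 1\{t\le s\}. \tag{3}
$$

The state of an offline client is only multiplied by $1-\gamma$, which the client can do when it returns.

The attempt is timed so that step $s+\theta+1$ ends a round. At that step, and at the ends of the next $\nu-1$ rounds, the uploaders send their states $y_{t-1,i}$. Let $(Y,\omega)$ be the average of these uploads. The server returns $Y/\omega$ if $\omega\ge1/2$, and otherwise starts a new attempt.

*Remark* 3.1. Suppose that $W=\mathbf 1\mathbf 1^\top/N$ and $\chi\asymp N/M^2$. Then $\gamma\widehat W_t$ gives *each* online client a constant fraction of every other online client's state. Information spreads on a time scale of $N/M^2$ steps, although an individual client returns only every $N/M$ steps.

**Census.** For sample sizes above $N$, and for sparse networks, we use $\mathrm{Census}(b,Q',b_0)$. Let $\Lambda=N/M+\rho^2N^2/M^2$ and $\Theta=\Lambda/(1-\rho)$.

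1. For $s=\lceil(Q'+\ell_N(b))/M\rceil$ steps, each client averages the samples it draws. It stores the pair $(\text{its average},1)/\pi$, where $\pi=1-(1-p)^s$. A client that was never online stores zero.
2. For $\lceil16\Theta\log\Gamma\rceil$ steps, clients update the stored pairs by
$$y_i\leftarrow y_i+\frac1{16\Lambda}\sum_j(\widehat W_t)_{ij}(y_j-y_i).$$
Here $\Gamma=C_1(N+b)/b_0$, and $C_1$ is a large universal constant.
3. The server applies $\mathrm{Branch}(b_0)$ to the stored pairs and obtains $(Y,\omega)$. It returns $Y/\omega$ if $\omega\ge1/2$, and otherwise restarts.

If $\rho\le M/(M+N)$, let $\mathrm{Est}(b,Q')$ be $\mathrm{Branch}(\max\{b,Q'\})$ for $b\le N$, and $\mathrm{Census}(b,Q',N)$ for $b>N$. For larger $\rho$, let it be $\mathrm{Census}(b,Q',1)$.

**Server update.** For $j\ge0$ and $a>0$, define

$$
w_j(a)=\min\Big\{\frac{2^j}{\sqrt a},\frac{\sqrt a}{2^j}\Big\}^{1/2},\quad w_j=\max_{a\in\{1,\zeta,N,M\tau\}}w_j(a),\quad b_j=\frac{\min\{4^j,\zeta\}}{w_j},\quad Q_j=\frac Q{w_j}.
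$$

---

**Algorithm 1** AFBG

**Input:** $x_0$, step size $\eta$, parameters $\beta_1,\beta_2\in[0,1)$, $\mu\in(0,1]$ and $\epsilon_0>0$.

For $k=0,\dots,K-1$:

1. If $k=0$, let $g_0$ be the output of $\mathrm{Est}(\zeta,Q)$ for $u_i=\nabla f_i(x_0)$. Set $m_{-1}=g_0$ and $v_{-1}=\hat v_{-1}=0$.
2. If $k\ge1$, let $2^j$ be the largest power of two dividing $k$, and put $k^-=k-2^j$. Set $g_k=g_{k^-}+\mathrm{Est}(b_j,Q_j)$, applied to $u_i=\nabla f_i(x_k)-\nabla f_i(x_{k^-})$.
3. Set $m_k=\beta_1m_{k-1}+(1-\beta_1)g_k$, $v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2$ and $\hat v_k=\max\{\hat v_{k-1},v_k\}$.
4. Set $x_{k+1}=x_k-\eta H_km_k$, where $H_k=\operatorname{diag}\big(\max\{\mu,(1+\hat v_k/\epsilon_0)^{-1/2}\}\big)$.

**Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$.

---

Steps 3 and 4 are AMSGrad (Reddi et al., 2018) with a floor on the coordinate step sizes, as in Luo et al. (2019). The analysis uses only $\mu\mathbf I\preceq H_k\preceq\mathbf I$, so the improvement comes from the estimators.

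## 4 Convergence Analysis

**Assumption 4.1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2.** Stochastic gradients use fresh samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 4.3.** For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

**Assumption 4.4.** The matrix $W$ is nonnegative, doubly stochastic and supported on the edges and the diagonal, and $\|W-\mathbf 1\mathbf 1^\top/N\|_2\le\rho<1$.

These are the assumptions of Wang & Chen (2024) without the gradient bound. We do not assume that individual sample losses are smooth. Since links are two-way, we replace $W$ by $(W+W^\top)/2$ and take it to be symmetric.

Define

$$
\mathcal R(\epsilon)=K\Big[\kappa(Q)+\frac{\sqrt n}{M\mathcal I}+\frac{\sqrt{\min\{n,M\tau\}}}{M}\Big]+\kappa(n).
$$

**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold with $\rho\le M/(M+N)$, and let $\epsilon^2\le L\Delta$. With $\eta=c/L$, Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\lesssim\epsilon^2$. Its expected number of rounds is at most a constant times*

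$$
\mathcal R(\epsilon)+K+\frac N{M\mathcal I}\log\frac\zeta n. \tag{4}
$$

**Corollary 4.6.** *In the setting of Theorem 4.5, for every $R\ge1$ one can find $\hat x$ in at most $R$ expected rounds with*

$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{R\mathcal IM}}+\frac{L\Delta}R\Big(1+\frac{N\log(2\mathcal I)}{M^2\mathcal I}\Big)+\frac{\sigma_g^2}{R\mathcal IM}\,e^{-cR\mathcal IM/N}. \tag{5}
$$

*Remark* 4.7 (Comparison). Bound (5) implies a bound of the form (1). Indeed, $2\sqrt{L\Delta\sigma^2}\le\Delta+L\sigma^2$, one can take $\sigma_g\le G$, and $A/R\le(R\mathcal IM)^{-1/2}+A^2\sqrt{\mathcal IM}R^{-3/2}$ for every $A$. Each step uses, in expectation, at most a fraction $(M/N)^2$ of the links that AFGA uses.

The coefficient of $L\Delta/R$ improves on (2) once $M\mathcal I\ge N^{1/3}\log(2\mathcal I)$, and it is constant once $\mathcal IM^2\ge N\log(2\mathcal I)$. With exact gradients, (4) gives the coefficient $1+\sqrt N/(M\sqrt{\mathcal I\min\{\mathcal I,M\}})$, which never exceeds the one in (2). These gains use peer links, which SCAFFOLD-M does not need.

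*Remark* 4.8 (Gradient budget). If the algorithm draws the active sets itself, as AFGA does, it can emulate one of our steps by keeping a set for two steps. This changes only constants. If only one gradient per activation is allowed, estimate each $\nabla f(x_k)$ directly by $\mathrm{Branch}(Q+\zeta)$. Lemma C.2 and Appendix A.2 then give the rate $\sqrt{L\Delta(\sigma^2+\sigma_g^2)/(R\mathcal IM)}+L\Delta(1+\tau\log\mathcal I)/R$.

*Remark* 4.9 (Fixed horizon). The number of rounds is random only because of restarts. Adding $\frac N{M\mathcal I}\log^2(2\mathcal I\zeta K)$ to (4) makes the budget deterministic (Appendix A.4).

## 5 Sparse Networks and Lower Bounds

**Sparse networks.** The leading term of (5) needs no restriction on $\rho$.

**Theorem 5.1.** *Let Assumptions 4.1–4.4 hold with any $\rho<1$, and let $\epsilon^2\le L\Delta$. With $\eta=c/L$ and $\mathrm{Est}(b,Q')=\mathrm{Census}(b,Q',1)$, Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\lesssim\epsilon^2$. Its expected number of rounds is at most a constant times*

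$$
\frac{L\Delta\sigma^2}{M\mathcal I\epsilon^4}+\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\Theta\log N}{\mathcal I}\Big)+\frac\Theta{\mathcal I}\log\zeta .
$$

**Lower bounds.** The next theorem allows arbitrary query points, unlimited messages and memory, and advance knowledge of all online sets.

**Theorem 5.2.** *Fix any graph and let $\epsilon^2\le cL\Delta$. Suppose that a randomized algorithm follows the protocol of Section 3.1. Suppose also that it attains $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in at most $R$ expected rounds on every instance, in every dimension, that satisfies Assumptions 4.1–4.3 with initial gap at most $\Delta$. Then*

$$R+K\gtrsim\mathcal R(\epsilon).$$

*If $\mathcal IM^2\le N$ or $\sigma^2\ge M\mathcal I\epsilon^2$, then $R\gtrsim\mathcal R(\epsilon)+K$.*

*Remark* 5.3 (Tightness). The last term of (4) vanishes when $\sigma_g^2\le N\epsilon^2$. In that range, under either extra condition of Theorem 5.2, the optimal complexity is of order $\mathcal R(\epsilon)+K$ on *every* network with $\rho\le M/(M+N)$.

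*Remark* 5.4 (Threshold). At accuracy $\epsilon^2=\sigma^2/(M\mathcal I)$, centralized SGD with batch size $M\mathcal I$ takes $\mathcal O(K)$ rounds. Theorem 5.2 gives

$$R\gtrsim K\tau\log(1+\mathcal I/\tau)\ge K\min\{1,\tau\}\log(1+\mathcal I).$$

For large $\mathcal I$, matching the centralized rate therefore requires $\tau\log\mathcal I=\mathcal O(1)$. By (5), this condition also suffices, apart from the start-up term.

## 6 Conclusions and Future Works

The linear speedup from client re-sampling survives when idle clients are offline. Their absence costs a delay governed by $\tau=N/(M^2\mathcal I)$, and branching gossip attains the optimal delay.

Several questions remain. We do not match the term $K$ outside the two regimes of Theorem 5.2, nor the logarithmic start-up term in (4). We do not claim that the dependence on $\rho$ in Theorem 5.1 is optimal. Our guarantees concern a new method with known problem parameters, and they do not cover the unmodified communication-adapted AFGA. Removing the server broadcast is also open.

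## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- T. Aysal, M. Yildiz, A. Sarwate, A. Scaglione. Broadcast gossip algorithms for consensus. *IEEE Trans. Signal Process.*, 2009.
- S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- E. Chen, S. Wang, C. Brinton. A hierarchical gradient tracking algorithm for mitigating subnet-drift in fog learning networks. arXiv:2409.17430, 2024.
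- Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.
- L. Luo, Y. Xiong, Y. Liu, X. Sun. Adaptive gradient methods with dynamic bound of learning rate. *ICLR*, 2019.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- S. Reddi et al. Adaptive federated optimization. *ICLR*, 2021.
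- A. Rodio, G. Neglia, Z. Chen, E. Larsson. A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication. arXiv:2511.11560, 2025.
- Y. Takezawa, S. Stich. Scalable decentralized learning with teleportation. *ICLR*, 2025.
- H. Wang, Y. Chi. Communication-efficient federated optimization over semi-decentralized networks. arXiv:2311.18787, 2023.
- Y. Wang, J. Chen. On the data heterogeneity in adaptive federated learning. *TMLR*, 2024.
- B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

## A Proof of Theorem 4.5 and Theorem 5.1

**Preliminaries for the proof.** A sample of $u_i$ is one stochastic gradient or a difference of two, so $\varsigma^2\le2\sigma^2$. By Lemmas C.2 and C.3, conditionally on the past, $\mathrm{Est}(b,Q')$ has mean squared error $\lesssim V/b+\sigma^2/Q'$. All second moments below are therefore finite by induction.

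For each $a$, the sequence $w_j(a)$ decays geometrically on both sides of $2^j=\sqrt a$. Hence $\sum_jw_j(a)\lesssim1$ and $\sum_j\sqrt{w_j}\lesssim1$. We call the exponent $j$ in step 2 of Algorithm 1 the *level* $j(k)$. Put $\mathcal M=\sum_{k<K}\mathbb E\|x_{k+1}-x_k\|^2$.

### A.1 Bounding the estimation error

Let $\varepsilon_k$ be the error of the $k$-th call, so that $\mathbb E\|\varepsilon_0\|^2\lesssim\epsilon^2$. For $k\ge1$ of level $j$, we have $V\le\min\{L^2\|x_k-x_{k^-}\|^2,4\sigma_g^2\}$. Thus

$$
\mathbb E\|\varepsilon_k\|^2\lesssim w_j\big(\epsilon^2+4^{-j}L^2\mathbb E\|x_k-x_{k^-}\|^2\big)\le\frac{w_j}{2^j}\sum_{l=k^-}^{k-1}\big(\epsilon^2+L^2\mathbb E\|x_{l+1}-x_l\|^2\big).
$$

The error $e_k=g_k-\nabla f(x_k)$ is the sum of $\varepsilon_l$ along the path $k,k^-,\dots,0$. The nonzero indices on this path have distinct levels. By Cauchy–Schwarz,

$$\|e_k\|^2\lesssim\|\varepsilon_0\|^2+\sum_{l\ne0\text{ on the path}}\frac{\|\varepsilon_l\|^2}{\sqrt{w_{j(l)}}}.$$

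An index $l$ of level $j$ lies on at most $2^j$ paths. For a fixed level, the intervals $[l^-,l)$ are disjoint. Summing over $k$ and then over levels gives

$$
\sum_{k<K}\mathbb E\|e_k\|^2\lesssim K\epsilon^2+L^2\mathcal M. \tag{6}
$$

### A.2 Bounding the gradient norm

Let $\tilde e_k=m_k-\nabla f(x_k)$, so that $\tilde e_0=e_0$. Convexity of the squared norm gives

$$
\|\tilde e_k\|^2\le\beta_1\|\tilde e_{k-1}\|^2+2\|e_k\|^2+\frac{2L^2}{1-\beta_1}\|x_k-x_{k-1}\|^2.
$$

Hence (6) also holds for $\tilde e_k$. Smoothness, polarization in the inner product of $H_k$, and $\mu\mathbf I\preceq H_k\preceq\mathbf I$ give

$$
f(x_{k+1})\le f(x_k)-\frac{\eta\mu}2\|\nabla f(x_k)\|^2+\frac\eta2\|\tilde e_k\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x_{k+1}-x_k\|^2 .
$$

Sum over $k$ and apply (6). For $\eta=c/L$ with $c$ small, the coefficient of $\mathcal M$ is nonpositive. Therefore $\mathbb E\|\nabla f(\hat x)\|^2\lesssim L\Delta/K+\epsilon^2\lesssim\epsilon^2$.

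### A.3 Bounding the number of rounds

Suppose that $\rho\le M/(M+N)$, so that $\Theta\le4N/M$. In both cases of the definition of $\mathrm{Est}$, Lemmas C.2 and C.3 bound the expected cost of a call by a constant times

$$
1+\kappa(Q')+\frac{\ell_N(b)}{M\mathcal I}+\frac{\ell_{M\tau}(b)}M. \tag{7}
$$

There are at most $K2^{-j}$ calls of level $j$. Concavity and $w_j\ge2^{-j/2}$ give $\kappa(Q_j)\le2^{j/2}\kappa(Q)$. The first two terms of (7) thus contribute $\mathcal O(K+K\kappa(Q))$.

For $a\in\{N,M\tau\}$ we have two bounds. First, $\ell_a(b)\le b$ gives

$$2^{-j}\ell_a(b_j)\le\frac{2^{-j}\min\{4^j,\zeta\}}{w_j(\zeta)}=\sqrt\zeta\,w_j(\zeta).$$

Second, with $x=2^j/\sqrt a$, checking $x\le1$ and $x>1$ separately gives

$$2^{-j}\ell_a(b_j)\le\frac{\sqrt a}x\log\Big(1+\frac{x^2}{w_j(a)}\Big)\le5\sqrt a\,w_j(a).$$

So $\sum_j2^{-j}\ell_a(b_j)\lesssim\sqrt{\min\{a,\zeta\}}$. Since $M\tau\le N$, this yields the two square-root terms of $\mathcal R(\epsilon)$.

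For the initial call, use $\ell_a(\zeta)\le\ell_a(n)+a\log(\zeta/n)$ and $\tau\le N/(M\mathcal I)$. This proves Theorem 4.5.

For Theorem 5.1, Lemma C.3 and $\Theta\ge N/M$ bound the cost of a call by a constant times $1+Q'/(M\mathcal I)+(\Theta/\mathcal I)\log(N+b)$. Since $b_j\le2^{5j/2}$, we have $\sum_j2^{-j}\log(N+b_j)\lesssim\log N$. Adding the initial call proves the theorem. $\square$

### A.4 Proof of Corollary 4.6 and Remark 4.9

The function $\ell_a(b)$ increases with $a$, and $M\tau\mathcal I\le N$. Hence

$$
\frac{\ell_{M\tau}(b)}M\le\tau\log\mathcal I+\frac{\ell_{M\tau\mathcal I}(b)}{M\mathcal I}\le\tau\log\mathcal I+\frac{\ell_N(b)}{M\mathcal I}. \tag{8}
$$

Each square-root term in $\mathcal R(\epsilon)$ is at most $\sqrt\tau\le1+\tau$. The cost computed in Appendix A.3 is therefore at most a constant times

$$
K\Big(1+\frac{\sigma^2}{M\mathcal I\epsilon^2}+\tau\log(2\mathcal I)\Big)+\frac N{M\mathcal I}\log\Big(1+\frac{\sigma_g^2}{N\epsilon^2}\Big).
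$$

Take $\epsilon^2$ to be a large constant times the right side of (5). Using $e^x-1\ge xe^{x/2}$ for the last term, the cost is at most $R$. If this choice exceeds $L\Delta$, return $x_0$, which satisfies $\|\nabla f(x_0)\|^2\le2L\Delta$. This proves the corollary.

The durations of the calls are independent. Every attempt is accepted with probability bounded below by a constant, so each duration is sub-exponential at the scale (7). By (8), the largest scale is $\lesssim\sqrt K(1+\kappa(Q))+\frac N{M\mathcal I}\log(2\mathcal I\zeta K)$. Bernstein's inequality shows that the budget of Remark 4.9 is exceeded with probability at most $1/K$. Returning $x_0$ in that event adds at most $2\epsilon^2$ to the error. $\square$

## B Proof of Theorem 5.2

**Preliminaries for the proof.** Take $x_0=0$ and $R'=\lfloor4R\rfloor$. The algorithm stops within $R'$ rounds with probability at least $3/4$. Number the steps consecutively. Add a step $t_*=R'\mathcal I+1$ whose first query is the output, or zero if the algorithm has not stopped.

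For $t'<t$, draw an edge $t'\to t$ if $S_{t'}\cap S_t\ne\emptyset$ or if $\mathcal I$ divides $t'$. Let $P(t)$ be the set of earlier steps with a path to $t$. At the start of step $t$, the knowledge of the online clients is a function of the random seed, the online sets, and the answers received in $P(t)$.

A *$B$-chain with $J$ links* is a sequence $t_0<\dots<t_J=t_*$ in which each $t_{j-1}$ is the $k_j$-th most recent element of $P(t_j)$, for some $k_j\ge B$. Put

$$\kappa_0(B)=\frac B{\mathcal I}+\tau\log\Big(1+\frac B{1+\tau}\Big).$$

This function is concave and vanishes at zero. Also $\kappa(MB)\le\kappa_0(B)+1$.

### B.1 The hard instances

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $x=(x_1,\dots,x_J)$ have blocks in $\mathbb R^{d_0}$. For vectors $u_j,\xi_j\in\mathbb R^{d_0}$, define

$$
\phi(x_j)=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\quad a_j=\langle u_j,\phi(x_j)\rangle,\quad a_0=1,\quad G_j=\psi(a_{j-1})\Big[1-\psi\Big(\sum_{k\ge j}\psi(2a_k)^2\Big)\Big],
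$$

$$
h(x)=\sum_{j=1}^J\Big[\tfrac14\sqrt{1+\|x_j\|^2}-\psi(a_{j-1})(2+a_j)\Big],\qquad h_\xi(x)=h(x)-\sum_{j=1}^JG_j\langle\xi_j-u_j,\phi(x_j)\rangle .
$$

We call $\xi_j$ a *row* of stage $j$. Let $b=200MB$ for an integer $B\ge B_0$, where $B_0$ comes from Lemma C.5. All vectors $z$ below are independent $\mathcal N(0,\mathbf I/d_0)$. We use four instances.

- **Noise.** The $u_j$ are independent $\mathcal N(0,\mathbf I/d_0)$, and every client holds $h$. Each query returns $\nabla h_\xi$ with fresh rows $\xi_j=u_j+\sqrt b\,z_j$.
- **Exact.** This is the same instance with $\xi=u$.
- **Heterogeneous** ($b\le N$). Partition the clients into groups $V_1,\dots,V_b$, each of size at least $N/(2b)$. Put $u_j=b^{-1/2}\sum_lz_{l,j}$. Clients in $V_l$ hold $h_\xi$ with $\xi_j=Nz_{l,j}/(|V_l|\sqrt b)$, and return exact gradients. The rows average to $u_j$, so the objectives average to $h$.
- **Quadratic** ($b\le N$, $J=1$). Use the rows of the heterogeneous instance and the objectives $\frac12\|x\|^2-\langle\xi_1,x\rangle$.

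Call an instance *good* if all $\|u_j\|\in[0.9,1.1]$ and, in the last two cases, all $\|z_{l,j}\|\le2$. This has probability tending to one as $d_0\to\infty$.

On a good instance, $a_J<1/8$ forces the average objective to have gradient norm at least $1/10$. For $h$, this is Lemma C.4. For the quadratic, $\|x-u_1\|<1/10$ would give $a_1\ge0.81/\sqrt{1.81}-0.11>1/8$.

Replace each objective $F$ by $20\epsilon\delta F(x/\delta)$, so that this gradient bound becomes $2\epsilon$. Take $\delta=C\epsilon\sqrt b/L$ for the heterogeneous instance and $\delta=C\epsilon/L$ otherwise. By Lemma C.4, and directly for the quadratic, good instances satisfy the assumptions under these conditions:

| Instance | Condition on $b$ | Number of stages |
|---|---|---|
| Noise | $b\le c\sigma^2/\epsilon^2$ | $J\le cK$ |
| Exact | none | $J\le cK$ |
| Heterogeneous | $b\le cn$ | $J\le cK/\sqrt b$ |
| Quadratic | $b\le cn$ | $J=1$ |

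### B.2 Bounding the progress

Consider first the noise, heterogeneous and quadratic instances. Fix the seed and the online sets. Define $\operatorname{st}(t)$ recursively as the least $j\ge1$ such that fewer than $B$ steps $t'\in P(t)$ have $\operatorname{st}(t')\ge j$. This function is nondecreasing along edges.

If $\operatorname{st}(t_*)>J$, there is a $B$-chain with $J$ links. To construct it, let $t_{j-1}$ be the earliest step of $P(t_j)$ with $\operatorname{st}\ge j$.

Suppose instead that $\operatorname{st}(t_*)\le J$. Consider an ideal run on $P(t_*)\cup\{t_*\}$, in which step $t$ receives the answers given by the formula of Lemma C.4(iii) with $j=\operatorname{st}(t)$. For the quadratic, use the true answers. A query point in step $t$ then depends only on the data of stages below $j$ and on a fixed set of at most $2MB=b/100$ rows of stage $j$.

Condition on these data. The vectors $u_k$ with $k>j$ remain $\mathcal N(0,\mathbf I/d_0)$. The vector $u_j$ is its conditional mean plus an independent centered Gaussian of covariance at most $\mathbf I/d_0$.

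The conditional mean is itself a centered Gaussian of covariance at most $\mathbf I/(100d_0)$. Indeed, $l$ rows explain a fraction $l/(b+l)$ of the variance of $u_j$ in the noise instance, and at most $l/b$ in the other two.

Since $\|\phi\|\le1$ and $1/10<1/8$, the query has $a_k<1/8$ for all $k\ge j$ with probability $1-o(1)$ as $d_0\to\infty$. This holds uniformly in the algorithm, the seed and the online sets. The number of queries does not depend on $d_0$, so a union bound covers them all. On that event, Lemma C.4(iii) and induction show that the ideal and real runs agree, and the output has $a_J<1/8$.

If $R'\le c_0J\kappa_0(B)$, Lemma C.5 excludes a chain with probability at least $7/8$. For large $d_0$, some good instance then gives the query at $t_*$ a gradient norm of at least $2\epsilon$ with probability at least $3/4$. Intersecting with the stopping event gives $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$, a contradiction. Hence

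$$
R\gtrsim J\kappa_0(B). \tag{9}
$$

For the exact instance, let $D(t)$ be the number of edges in the longest path ending at $t$. Assign stages $2D(t)+1$ and $2D(t)+2$ to the first and second queries in step $t$. In the ideal run, each query point depends only on earlier stages, so the same coupling applies.

Take $J=2B_0J'$ with an integer $J'\asymp K$. The output has stage at most $J$ unless $D(t_*)\ge B_0J'$. A path of that length contains a $B_0$-chain with $J'$ links. Therefore

$$
R\gtrsim K\kappa_0(B_0)\gtrsim K\big(1/\mathcal I+\min\{1,\tau\}\big). \tag{10}
$$

### B.3 Combining the bounds

Each choice $b\asymp b_*$ below is admissible when $b_*\ge CM$. When $b_*<CM$, the corresponding term of $\mathcal R(\epsilon)$ is already $\mathcal O(K)$.

The noise instance with $b\asymp Q$ gives $R\gtrsim K\kappa_0(Q/M)$. Hence $R+K\gtrsim K\kappa(Q)$.

The quadratic and heterogeneous instances together give

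$$R\gtrsim\Big(1+\frac K{\sqrt b}\Big)\kappa_0(b/M),$$

where the quadratic covers the case $cK/\sqrt b<1$. Taking $b\asymp n$ yields the terms $\kappa(n)$ and $K\sqrt n/(M\mathcal I)$. Now take $b\asymp\min\{n,M\tau\}$. When this choice is admissible, $\tau\ge1$ and $\kappa_0(b/M)\gtrsim b/M$, which yields $K\sqrt{\min\{n,M\tau\}}/M$. Thus $R+K\gtrsim\mathcal R(\epsilon)$.

It remains to show $R\gtrsim K$ under either extra condition. If $\tau\ge1$, use (10). If $Q\ge M\mathcal I$ and $Q\ge CM$, use the noise instance. If $M\mathcal I\le Q<CM$, then $\mathcal I<C$ and (10) applies again. $\square$

## C Supporting Lemmas

### C.1 Lemmas for the estimators

**Lemma C.1** (One step). *Let $y$ be a fixed array. If $\rho\le M/(M+N)$ and $\chi\ge1+N/M^2$, then*

$$
\mathbb E\|\widehat Wy\|_N^2\le3\chi\big(M\|\bar y\|^2+\|y\|_N^2\big),\qquad \mathbb E\big\|\overline{\widehat Wy}-\bar y\big\|^2\le\frac{16}M\|y\|_N^2 .
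$$

*For every $\rho<1$, one update in step 2 of Census preserves $\bar y$ and multiplies $\mathbb E\|y^\perp\|_N^2$ by at most $1-1/(16\Theta)$.*

*Proof.* It suffices to treat scalar arrays. Put $X_{ij}=\mathbf 1\{i,j\in S\}/\mathbb P(i,j\in S)$. Each column of $W$ has squared Euclidean norm at most $w:=1/N+\rho^2$.

Given $i\in S$, the other members of $S$ are sampled without replacement with inclusion probability $q/p$. A sum of numbers $\alpha_j$ over such a sample has variance at most $(q/p)\sum_j\alpha_j^2$. Conditioning on $i\in S$ therefore gives

$$
\mathbb E\Big(\sum_jX_{ij}\alpha_j\Big)^2\le\frac1p\Big(\sum_j\alpha_j\Big)^2+\frac1q\sum_j\alpha_j^2. \tag{11}
$$

Hence $\mathbb E\|\widehat Wy\|_N^2\le(\bar y^2+\rho^2\|y\|_N^2)/p+(w/q)\|y\|_N^2$. For $\rho\le p$, we have $w/q\le2(1+N/M^2)$ and $1/p\le M\chi$. This proves the first bound.

For the second bound, write $\overline{\widehat Wy}=\sum_eX_e\alpha_e$ over ordered pairs $e=(i,j)$, with $\alpha_e=W_{ij}y_j/N$. Any $k$ distinct indices all lie in $S$ with probability $\prod_{l<k}\frac{M-l}{N-l}$. It follows that $|\operatorname{Cov}(X_e,X_{e'})|$ is at most $6/M$, $1/p$ or $1/q$ when $e$ and $e'$ share zero, one or two distinct indices, respectively. The variance is thus at most

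$$
\frac6M\Big(\sum_e|\alpha_e|\Big)^2+\frac1p\sum_i\Big(\sum_{e\ni i}|\alpha_e|\Big)^2+\frac2q\sum_e\alpha_e^2\le\Big(\frac6M+\frac4M+\frac{2w}{qN}\Big)\|y\|_N^2 .
$$

Finally, $2w/(qN)\le6/M$.

For the last claim, the symmetry of $\widehat W$ preserves the mean. Let

$$\mathcal D=\frac1{2N}\sum_{i,j}W_{ij}(y_i-y_j)^2\ge(1-\rho)\|y^\perp\|_N^2 .$$

Then $\|(\mathbf I-W)y\|_N^2\le2\mathcal D$. Considering $\rho\le1/2$ and $\rho>1/2$ separately, we also have

$$\frac1N\sum_{i,j}W_{ij}^2(y_i-y_j)^2\le\min\{2\mathcal D,4w\|y^\perp\|_N^2\}\le8w\mathcal D.$$

By (11), the update direction has expected squared norm at most $(2/p+8w/q)\mathcal D\le16\Lambda\mathcal D$. Its expected inner product with $y^\perp$ is $-\mathcal D$. So $\|y^\perp\|_N^2$ decreases in expectation by at least $\mathcal D/(16\Lambda)$. $\square$

**Lemma C.2** (Branching gossip). *Suppose that $\rho\le M/(M+N)$ or $b=1$. Then $\mathrm{Branch}(b)$ has mean squared error $\lesssim(V+\varsigma^2)/b$ and takes $\lesssim1+\kappa(b)$ expected rounds.*

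*Proof.* If $B\le\max\{1,\tau\}$, the output averages $\lceil B\rceil$ independent uniform batches of size $M$, and $\lceil B\rceil\lesssim1+\kappa(b)$. This case includes $b=1$. From now on, $B>\max\{1,\tau\}$ and $\rho\le1/2$.

For the analysis, draw samples for all clients, independently of $S_t$. By linearity, $Y-\omega\bar u$ is the average upload when (3) is run with the *error input* $z_{t,i}=(\hat u_{t,i}-\bar u)/s$ for $t\le s$. Likewise, $\omega$ corresponds to the *weight input* $z_{t,i}=1/s$. For either input, put

$$
A_t=\mathbb E\|\bar y_t\|^2,\quad D_t=\mathbb E\|y_t^\perp\|_N^2,\quad Z_t=\mathbb E\|z_t\|_N^2+M\mathbb E\|\bar z_t\|^2,\quad \mu_t=\|\mathbb E\bar y_t\|^2 .
$$

We have $\sum_tZ_t\le2U/s$, where $U=V+\varsigma^2$ for the error input and $U=M$ for the weight input. For the error input, $\mu_t=0$. For the weight input, $\mu_t$ increases to $\mu_s=1$.

Write (3) as

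$$y_t=\big((1-\gamma)\mathbf I+\gamma W\big)y_{t-1}+Wz_t+(\widehat W_t-W)(\gamma y_{t-1}+z_t).$$

The last term has mean zero given $y_{t-1}$ and $z_t$. The centered part of the first two terms has squared norm at most $(1-\gamma/2)\|y_{t-1}^\perp\|_N^2+\|z_t\|_N^2/(2\gamma)$. Lemma C.1, the independence of $z_t$ from the past, and $6\chi\gamma=1/4$ give

$$
\begin{aligned}
A_t&\le A_{t-1}+\mu_t-\mu_{t-1}+\frac{32}M\big[\gamma^2(A_{t-1}+D_{t-1})+Z_t\big],\\
D_t&\le\Big(1-\frac\gamma4\Big)D_{t-1}+\frac{\gamma M}2A_{t-1}+\frac{Z_t}\gamma .
\end{aligned}
$$

Thus $\Phi_t=A_t+128\gamma D_t/M$ satisfies

$$\Phi_t\le(1+80\gamma^2)\Phi_{t-1}+\mu_t-\mu_{t-1}+160Z_t/M .$$

The last state uploaded has index $s+\theta+(\nu-1)\mathcal I\le100\chi^2$, so $80\gamma^2t\le14$ throughout. Consequently

$$A_*:=\max_tA_t\lesssim\mu_s+\frac U{Ms}.$$

Since $\gamma s\ge1/24$, the recursion for $D_t$ gives $D_t\le2MA_*+48Ue^{-\gamma\theta/4}$ for $t\ge s+\theta$.

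The differences between each round's average upload and the current $\bar y_{t-1}$ form a martingale difference sequence. Their second moments are at most $D_{t-1}/M$. The average of all uploads therefore has second moment

$$
\lesssim A_*+\frac{Ue^{-\gamma\theta/4}}{M\nu}\lesssim\mu_s+\frac U{MB}.
$$

So $\mathbb E\|Y-\omega\bar u\|^2\lesssim(V+\varsigma^2)/b$, while $\mathbb E\omega=1$ and $\mathbb E\omega^2\lesssim1$. By Paley–Zygmund, an attempt is accepted with probability at least a universal constant. On acceptance, $\|Y/\omega-\bar u\|\le2\|Y-\omega\bar u\|$. Attempts are independent, which proves the error bound.

An attempt lasts $\lesssim\nu+(s+\theta)/\mathcal I$ rounds. Since $\chi\le1+\tau\mathcal I+\sqrt B$ and $B>\max\{1,\tau\}$, this is $\lesssim1+B/\mathcal I+\tau\log(1+B/\tau)$. $\square$

**Lemma C.3** (Census). *Let $b,Q'\ge1$. Suppose that $b_0=1$, or that $b_0=N$ and $\rho\le M/(M+N)$. Then $\mathrm{Census}(b,Q',b_0)$ has mean squared error $\lesssim\mathcal E:=V/b+\varsigma^2/Q'$. Its expected number of rounds is*

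$$\lesssim1+\frac{Q'+\ell_N(b)}{M\mathcal I}+\frac{\Theta\log\Gamma}{\mathcal I}+\kappa(b_0).$$

*Proof.* Let $n_i\sim\mathrm{Bin}(s,p)$ count the samples of client $i$, let $\hat u_i$ be their average, and put $c_i=\mathbf 1\{n_i>0\}$. Consider the error array $z_i=c_i(\hat u_i-\bar u)/\pi$. We use the bounds

$$\pi\ge\tfrac12\min\{1,sp\},\qquad \frac{1-\pi}\pi\le\frac Nb,\qquad \mathbb E\frac{c_i}{\max\{n_i,1\}}\le\min\Big\{\pi,\frac2{sp}\Big\}.$$

The $c_i$ are exchangeable and $\sum_i(u_i-\bar u)=0$. Heterogeneity therefore contributes

$$\frac V{N\pi^2}\,\mathbb P(c_1=1,c_2=0)\le\frac{V\min\{\pi,1-\pi\}}{N\pi^2}\le\frac{2V}b$$

to $\mathbb E\|\bar z\|^2$. Sampling noise contributes at most $8\varsigma^2/(Ms)\le8\varsigma^2/Q'$. Similarly, $\mathbb E\|z\|_N^2\le V/\pi+8N\varsigma^2/Q'\lesssim(N+b)\mathcal E$.

By Lemma C.1, step 2 preserves $\bar z$ and divides $\mathbb E\|z^\perp\|_N^2$ by at least $\Gamma$. Steps 2 and 3 are linear in the stored pairs, with coefficients that depend only on the online sets. Lemma C.2 thus gives

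$$\mathbb E\|Y-\omega\bar u\|^2\lesssim\mathcal E+\frac{(N+b)\mathcal E}{\Gamma b_0}\lesssim\mathcal E.$$

The same argument for the weight array $c_i/\pi$ gives $\mathbb E(\omega-\bar c/\pi)^2\le C/C_1\le1/160$. The variable $\bar c/\pi$ has mean one and is at most two, because $\bar c\le\min\{1,sp\}$. So it is at least $3/4$ with probability at least $1/5$. By Chebyshev's inequality, an attempt is accepted with probability at least $1/10$. The error bound follows as in Lemma C.2, and Wald's identity gives the cost. $\square$

### C.2 Lemmas for the lower bound

**Lemma C.4** (Hard function). *Suppose that all $\|u_j\|\in[0.9,1.1]$.*

*(i) The function $h$ is $C$-smooth, and $h(0)-\inf h\le4J$. For each $x$ there is an index $j$, not depending on $\xi$, such that the gradient and Hessian of $h_\xi-h$ at $x$ have norm at most $C\|\xi_j-u_j\|$.*

*(ii) If $a_J<1/2$, then $\|\nabla h(x)\|\ge1/10$.*

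*(iii) If $a_k<1/8$ for all $k\ge j$, then $\nabla h_\xi(x)$ is given by a formula involving only $x$, $u_1,\dots,u_{j-1}$ and $\xi_1,\dots,\xi_j$.*

*Proof.* (i) The function $\langle v,\phi(\cdot)\rangle$ has value and gradient bounded by $\|v\|$, and Hessian bounded by $6\|v\|$. Each $a_j$ depends on one block. So for smooth $F$, the Hessian of $F(a(x))$ has norm at most $C(\|\nabla^2F\|+\|\nabla F\|_\infty)$.

On $|a_j|\le1.1$, the sum $\sum_j\psi(a_{j-1})(2+a_j)$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. It takes values in $[0,4J]$. This proves the claims about $h$.

The function $\Sigma_j=\sum_{k\ge j}\psi(2a_k)^2$ has a bounded diagonal Hessian in $a$, and $\|\nabla_a\Sigma_j\|^2\le C\Sigma_j$. Since $G_j$ vanishes for $\Sigma_j\ge1/2$, its first two derivatives are bounded. On the closed support of $G_k$ we have $a_{k-1}\ge1/4$, which forces $\Sigma_j\ge1$ for all $j<k$. The closed supports of the $G_j$ are thus disjoint, and the product rule finishes the proof.

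(ii) Let $j$ be the first index with $a_j<1/2$. Then $\nabla_{x_j}h=\phi(x_j)/4-\alpha v$, where $\alpha\ge1$ and $v=D\phi(x_j)u_j$. With $r=\sqrt{1+\|x_j\|^2}$, the matrix $D\phi(x_j)$ has eigenvalue $r^{-3}$ along $x_j$ and $r^{-1}$ on the orthogonal complement.

If $\|x_j\|\le1$, the gradient norm is at least $0.9/2^{3/2}-1/(4\sqrt2)>1/10$.

Otherwise $\|\phi(x_j)\|\ge1/\sqrt2$. If $a_j\le0$, the component of the gradient along $x_j$ is at least $1/(4\sqrt2)$. If $a_j>0$, the component of $u_j$ along $x_j$ lies in $(0,1/\sqrt2)$. The sine of the angle between $v$ and $x_j$ is then at least $\sqrt{1-0.5/0.81}>0.6$. So the distance from $\phi(x_j)/4$ to the line through $v$ exceeds $0.6/(4\sqrt2)>1/10$.

(iii) Near such a point, $\psi(a_k)=\psi(2a_k)=0$ for all $k\ge j$. The terms with index above $j$ vanish, apart from the square roots. Also $G_j=\psi(a_{j-1})$, so the two gated terms with index $j$ combine to $-\psi(a_{j-1})(2+\langle\xi_j,\phi(x_j)\rangle)$. All remaining terms involve only stages below $j$. $\square$

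**Lemma C.5** (Chains are slow). *There are a universal integer $B_0$ and a universal $c_0>0$ with the following property. If $B\ge B_0$, $J\ge1$ and $R'\le c_0J\kappa_0(B)$, then a $B$-chain with $J$ links exists with probability at most $1/8$.*

*Proof.* A chain spans at least $JB$ steps. This settles the case in which $B/\mathcal I$ is the larger term of $\kappa_0(B)$. For the other case, put

$$\lambda=\frac{M^2}N=\frac1{\tau\mathcal I},\qquad r=\lceil\tau\rceil+1,\qquad \alpha=r\lambda+\frac1{\mathcal I}.$$

Fix $t$, condition on $S_t,S_{t+1},\dots$, and reveal the earlier sets backward in time. Let $Z_l=|P(t)\cap[t-l,t-1]|$. Let $T_k$ be the first $l$ with $Z_l=k$, or $\infty$ if there is none.

A step not divisible by $\mathcal I$ joins $P(t)$ only if its set meets one of the $Z_l+1$ sets already collected, counting $S_t$. This has probability at most $(Z_l+1)\lambda$.

Put $F(z)=\prod_{i=0}^{r-1}(z+r+i)$, so that $F(z+1)/F(z)=1+r/(z+r)$. At a step not divisible by $\mathcal I$, the conditional expectation of $F(Z_l)$ grows by a factor of at most $1+r\lambda$. At each other step it at most doubles, and there are at most $1+l/\mathcal I$ such steps among the first $l$. Optional stopping for the normalized nonnegative supermartingale gives

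$$
\mathbb Ee^{-\alpha T_k}\le\frac{2F(0)}{F(k)}\le2\Big(1+\frac k{2r}\Big)^{-r}.
$$

Compare the sum over $k\ge B$ with an integral. Since $r\ge2$ and $(1+B/(2r))^r\ge1+B/2$, for large $B_0$ we get

$$
\sum_{k\ge B}\mathbb Ee^{-\alpha T_k}\le10\Big(1+\frac B{2r}\Big)^{-r/2}\le\frac18\Big(1+\frac B{2r}\Big)^{-r/4}=:\varphi .
$$

For fixed $k_J,\dots,k_1$, the steps $t_{J-1},\dots,t_0$ of a chain are stopping times of the backward exploration. Conditioning successively, the expected sum of $e^{-\alpha(t_*-t_0)}$ over all chains is at most $\varphi^J$. A chain therefore exists with probability at most $e^{\alpha R'\mathcal I}\varphi^J$.

Since $\alpha\mathcal I\le2r/\tau$, this probability is at most $1/8$ whenever $R'\le\frac18J\tau\log(1+B/(2r))$. The bound $2r\le4(1+\tau)$ and the concavity of the logarithm complete the proof. $\square$
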